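\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\IR}{\Lambda_{\rm IR}}
\newcommand{\UV}{\Lambda_{\rm UV}}
\newcommand{\Ocan}{\Omega_{\rm can}}
\newcommand{\hL}{\widehat L}

\title{Virasoro Symmetry from a Scale Average of Neural Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Robinson's realization of the $c=1$ Virasoro algebra by a scalar cosine network with a tapered logarithmic prior. The covariance is a convolution in the logarithm of the distance. Letting derivatives act on the spectral window gives all the kernel limits at once, with the original error constants and without Bessel identities. One generating function then gives the current, stress-tensor and neutral vertex correlations at separated points, and identifies the vacuum and charged Fock sectors. For fixed contours and a fixed mode window we recover the pairing bound, the truncated Virasoro action and the finite-width readout. The argument also lets the width $N$ grow while the regulator is removed, provided $N\gg\UV^4\log^2(\UV/\IR)$. With different constants, it applies to any normalized, antiperiodic $C^1$ activation.
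\end{abstract}

\section{Introduction}
\label{sec:intro}

We derive the Virasoro symmetry of a scalar neural field from the scale invariance of its prior. The result is due to Robinson~\cite{Robinson}. For random cosine features with momentum density $|k|^{-2}$ and a raised-cosine cutoff, he showed that the two radial orderings of the current kernel yield the Heisenberg pairing in the continuum limit. The limiting correlations are those of a Fock field whose Sugawara modes have central charge one. Explicit bounds control the regulator, sampling and mode-truncation errors. We prove these statements under the same hypotheses and with the same constants.

Wide networks with independent features approach Gaussian fields~\cite{Neal,HMS}, and random Fourier features~\cite{RR} allow the propagator to be prescribed~\cite{Halverson}. In two dimensions this has led to neural string amplitudes~\cite{FH} and Wess--Zumino--Witten currents~\cite{CRS}. Those two papers are the closest to~\cite{Robinson}. They use a sharp and an exponential regulator, respectively, extract the logarithm from the asymptotics of a Bessel integral, and take the width to infinity first. Width and cutoff limits have been shown to commute for smeared fields in a different, massive architecture~\cite{Frank}.

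Two steps shorten the proof. The first concerns the kernels. In~\cite{Robinson} the derivatives act on the features, which produces a spin-two Bessel transform with a growing integrand. Recurrence relations and two integrations by parts are needed to remove that growth, and the scalar kernel needs a separate argument with Abel damping. We use the fact that $d^2k/|k|^2$ is uniform in $\log|k|$. Changing the distance then merely translates the window, so the derivatives can act on the window from the start. No growing integrand appears, and one estimate covers every kernel.

The second step concerns the correlations. A single Taylor expansion of a one-feature average replaces the cumulant expansion and the separate treatments of vertices and Ward ratios. On the Fock side, the same generating function comes from translating the arguments of a polynomial. Neither side requires a sum over Wick pairings.

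The shorter argument also proves more. In~\cite{Robinson} the simultaneous width and regulator limit is established for the pairing, while higher correlations are treated in the ordered limit. We show that the explicit growth condition given there for the pairing suffices for all current, stress-tensor and neutral vertex correlations at separated points. Our subject is the scalar construction, which is the main result of~\cite{Robinson}. We do not revisit its fermionic, ghost and boundary extensions or its numerical results.

Section~\ref{sec:setup} defines the ensemble and states the result. Section~\ref{sec:proof} passes from the kernels to the Virasoro algebra, and section~\ref{sec:readout} treats the readout at finite width. Appendix~\ref{app:profile} proves the one classical inequality that we need and extends the result to other activations.

Writing a logarithm as an average over scales is the idea behind Frullani's integral and the star-scale invariant kernels of multiplicative chaos~\cite{ARV,RV}. Factorization over features is the usual proof of the central limit theorem; it is applied to neural fields in~\cite{DHMSS} and to vertex insertions in~\cite{FH}. That isotropy removes chiral self-contractions is used in~\cite{Robinson,CRS}. The polynomial Fock model and the oscillator calculations are textbook material~\cite{KR,DMS}, which we prove for completeness. From~\cite{Robinson} we keep the separate estimates on the two ramps of the window, the second-moment bound for the pairing, and the matrix that defines the readout.

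\section{Neural architecture and main result}
\label{sec:setup}

\subsection{The scalar ensemble}

We identify $\mathbb R^2$ with $\mathbb C$, write $k\cdot z=\operatorname{Re}(\bar kz)$ and $\partial=\partial/\partial z$, and set the reference length to one. Fix $0<\tau<1/2$. For $0<\IR<\UV$ let
\begin{equation}
\ell=\log(\UV/\IR),\qquad k_-=\IR e^{\tau\ell},\qquad k_+=\UV e^{-\tau\ell}.
\end{equation}
We regard the window as a function of $t=\log|k|$. It vanishes outside $[\log\IR,\log\UV]$. At a point of this interval whose distance from the nearer endpoint is $\Delta$, it equals
\begin{equation}
W(t)=\tfrac12\bigl[1-\cos\bigl(\pi\min\{1,\Delta/(\tau\ell)\}\bigr)\bigr].
\end{equation}
Thus $W$ rises from zero to one on the lower ramp $\IR\le e^t\le k_-$, stays at one, and falls to zero on the upper ramp $k_+\le e^t\le\UV$. Its integral is $\ell_W=(1-\tau)\ell$.

Draw independent momenta $k_j=e^{t_j+i\theta_j}$ and phases $\gamma_j$, where $t_j$ has density $W/\ell_W$ and $\theta_j,\gamma_j$ are independent uniform angles. The field and its current are
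\begin{equation}
\phi_N(z)=\sqrt{\frac{4\ell_W}{N}}\sum_{j=1}^N\cos(k_j\cdot z+\gamma_j),
\qquad J_N=i\partial\phi_N .
\label{eq:field}
\end{equation}
The covariance $K(z-w)=\E[\phi_N(z)\phi_N(w)]$ does not depend on $N$, and
\begin{equation}
\E[J_N(z)\,i\phi_N(w)]=-\partial K(z-w),\qquad
\E[J_N(z)J_N(w)]=\partial^2K(z-w).
\label{eq:contractions}
\end{equation}
Averaging over the phases alone gives the empirical kernel
\begin{equation}
Q_N(z,w)=\E_\gamma[J_N(z)J_N(w)]
=-\frac{\ell_W}{2N}\sum_{j=1}^N\bar k_j^{\,2}\cos\bigl(k_j\cdot(z-w)\bigr).
\label{eq:empirical}
\end{equation}
Its diagonal value $c_N=Q_N(z,z)$ is independent of $z$. The stress tensor and the renormalized vertex of real charge $a$ are
\begin{equation}
T_N=\tfrac12(J_N^2-c_N),\qquad
\mathcal V_{a,N}=\exp\bigl[ia\phi_N+\tfrac12a^2\bigl(K(0)-K(1)\bigr)\bigr].
\end{equation}

Removing the regulator means $k_-\to0$ and $k_+\to\infty$. By the \emph{continuum limit} we mean either of two procedures. In the ordered limit, $N\to\infty$ first and the regulator is removed afterwards. In the simultaneous limit, the regulator is removed while
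\begin{equation}
\beta:=\ell_W^2\UV^4/N\longrightarrow0 .
\label{eq:beta}
\end{equation}

\subsection{Contour pairing and Fock space}

Fix radii $0<R_{\rm in}<R_{\rm out}$ and a mode cutoff $L$. Put $R_0=\sqrt{R_{\rm in}R_{\rm out}}$ and $\rho=R_{\rm out}/R_{\rm in}$. For a symmetric kernel $Q$ and $0<|m|,|n|\le L$, define
\begin{equation}
I_{mn}=R_0^{-m-n}\oint_{|z|=R_{\rm out}}\frac{dz}{2\pi i}
\oint_{|w|=R_{\rm in}}\frac{dw}{2\pi i}\,z^mw^nQ(z,w),
\qquad \Omega[Q]_{mn}=I_{mn}-I_{nm}.
\label{eq:pairing}
\end{equation}
Since $Q$ is symmetric, $I_{nm}$ is the same integral with the opposite radial ordering. The empirical pairing is $\Omega_N=\Omega[Q_N]$, and its target is $(\Ocan)_{mn}=m\delta_{m+n,0}$. The error bound involves
\begin{equation}
C_{L,R}=R_0^2\Bigl[\sum_{m,n}\bigl(\rho^{(m-n)/2}+\rho^{(n-m)/2}\bigr)^2\Bigr]^{1/2},
\qquad V=\E\|\Omega_1-\E\Omega_1\|_F^2,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm.

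The Fock module of charge $a\in\mathbb R$ is $\mathcal F_a=\mathbb C[x_1,x_2,\ldots]$, with ground state $|a\rangle=1$ and
\begin{equation}
\alpha_{-n}=x_n,\qquad \alpha_n=n\frac{\partial}{\partial x_n}\quad(n>0),\qquad \alpha_0=a .
\end{equation}
We take the monomials to be orthogonal, with $\|\prod_n x_n^{\nu_n}\|^2=\prod_n n^{\nu_n}\nu_n!$. Then $[\alpha_m,\alpha_n]=m\delta_{m+n,0}$, $\alpha_n^\dagger=\alpha_{-n}$, and $\langle a|v\rangle=v(0)$. The level grading gives $x_n$ degree $n$. With normal ordering placing derivatives on the right, set
\begin{equation}
\widehat J(z)=\sum_n\alpha_nz^{-n-1},\qquad
\widehat T(z)=\tfrac12{:}\widehat J(z)^2{:}=\sum_m\hL_mz^{-m-2},\qquad
\hL_m=\tfrac12\sum_p{:}\alpha_{m-p}\alpha_p{:}\,.
\end{equation}
Each term of $\hL_m$ lowers the level by $m$, and only finitely many act on a given polynomial. The truncation $\hL_m^{(L)}$ keeps the terms with $|p|,|m-p|\le L$. We write $m_-=\max(0,-m)$.

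\subsection{Statement of the result}
\label{sec:statement}

Let $f(r)=\frac1{2\pi}\int_0^{2\pi}\cos(r\cos\theta)\,d\theta$. This is the Bessel function $J_0$, but we use only the two inequalities
\begin{equation}
|1-f(r)|\le r^2/4,\qquad |f(r)|\le C_Jr^{-1/2}\quad(r\ge1).
\label{eq:profile}
\end{equation}
The first holds for all $r$, since $1-\cos u\le u^2/2$. In the second, $C_J$ is any valid constant; appendix~\ref{app:profile} shows that $3$ is one. Define
\begin{equation}
\varepsilon(d)=M\Bigl[\frac{k_-^2}{8}+\frac{C_J}{2d^{5/2}\sqrt{k_+}}\Bigr],
\qquad M=2+\frac{\pi}{\tau\ell}.
\end{equation}
For fixed $d>0$ this tends to zero as the regulator is removed. The theorem has five parts.

\paragraph{(i) Kernels.}
If $|z|\ge d$ and $dk_+\ge1$, then
\begin{equation}
|\partial^2K(z)-z^{-2}|\le\varepsilon(d),\qquad
|\partial K(z)+z^{-1}|\le|z|\,\varepsilon(d).
\label{eq:kernel-bound}
\end{equation}
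For $z\ne0$, removing the regulator gives $K(z)-K(1)\to-\log|z|^2$.

\paragraph{(ii) Correlations.}
Take finitely many distinct points $z_i,w_l$ and real charges with $\sum_la_l=0$. At each $z_i$ insert either $O_i=J_N$, with $h_i=1$, or $O_i=T_N$, with $h_i=2$. In the continuum limit, $\E[\prod_iO_i(z_i)\prod_l\mathcal V_{a_l,N}(w_l)]$ tends to the coefficient of $\prod_i\xi_i^{h_i}$ in
\begin{equation}
\mathcal G(\xi)=\prod_{l<l'}|w_l-w_{l'}|^{2a_la_{l'}}\,
\exp\Bigl[\sum_{i<j}\frac{\xi_i\xi_j}{(z_i-z_j)^2}+\sum_{i,l}\frac{\xi_ia_l}{z_i-w_l}\Bigr].
\label{eq:G}
\end{equation}
Suppose also that $|z_1|>|z_2|>\cdots>0$. Without vertices, the limit is the Fock correlation $\langle0|\widehat O_1(z_1)\widehat O_2(z_2)\cdots|0\rangle$. With charge $a$ at $0$ and charge $-a$ at $w$, the limit multiplied by $|w|^{2a^2}$ tends to $\langle a|\widehat O_1(z_1)\widehat O_2(z_2)\cdots|a\rangle$ as $w\to\infty$.

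\paragraph{(iii) Pairing.}
Let $d=R_{\rm out}-R_{\rm in}$ satisfy $dk_+\ge1$, and put $B=C_{L,R}\,\varepsilon(d)$. For every $u>0$,
\begin{equation}
\PP\bigl(\|\Omega_N-\Ocan\|_F\ge B+u\bigr)\le\frac{V}{Nu^2},
\qquad \frac VN\le\frac14C_{L,R}^2\,\beta .
\label{eq:pairing-bound}
\end{equation}
In particular, the error is at most $B+\sqrt{V/(N\delta)}$ with probability at least $1-\delta$. It tends to zero in probability in the continuum limit, and more generally whenever the regulator is removed with $V/N\to0$.

\paragraph{(iv) Virasoro action.}
On $\mathcal F_a$ one has $[\hL_m,\alpha_n]=-n\alpha_{m+n}$ and
\begin{equation}
[\hL_m,\hL_n]=(m-n)\hL_{m+n}+\frac{m^3-m}{12}\delta_{m+n,0}.
\label{eq:virasoro}
\end{equation}
The state $|a\rangle$ has highest weight $a^2/2$. On vectors of level at most $q$, the operators $\hL_m^{(L)}$ and $\hL_m$ agree if $q+m_-\le L$, and the truncated generators satisfy \eqref{eq:virasoro} if $q+m_-+n_-\le L$.

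\paragraph{(v) Finite-width readout.}
In the setting of (iii), order the modes as $1,\ldots,L,-1,\ldots,-L$. Let $H$ be the Hermitian part of the mixed block $((\Omega_N)_{m,-n})_{m,n=1}^L$, and set
\begin{equation}
\Omega_N^{\rm F}=\begin{pmatrix}0&H\\-H^T&0\end{pmatrix}.
\end{equation}
Then $\|\Omega_N^{\rm F}-\Ocan\|_F\le\|\Omega_N-\Ocan\|_F$, and if $B<\sqrt2$,
\begin{equation}
\PP(H\text{ is not positive definite})\le\frac{V}{N(\sqrt2-B)^2}.
\label{eq:positivity}
\end{equation}
When $H>0$ there are operators $b_m=b_{-m}^\dagger$ on $\mathcal F_a$ with $b_0=a$ and $[b_m,b_n]=(\Omega_N^{\rm F})_{mn}$. In the limits of (iii), any fixed polynomial in the $b_m$, applied to a fixed vector, converges in probability to the same expression in the $\alpha_m$. Their truncated Sugawara modes therefore approach the action in (iv).

\section{From the scale average to the Virasoro algebra}
\label{sec:proof}

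\subsection{Regulated kernels}
\label{sec:kernels}

Averaging over the phase and direction of a feature gives, for $r=|z|=e^s$,
\begin{equation}
K(z)=2\int W(t)f(e^{t+s})\,dt=2\int W(t-s)f(e^t)\,dt .
\label{eq:convolution}
\end{equation}
We differentiate the second expression. This can be done twice under the integral, because $f$ is bounded and $W'$ is Lipschitz with compact support. On radial functions $z\partial=\frac12\,d/ds$, and $z^2\partial^2=(z\partial)^2-z\partial$. Hence
\begin{equation}
-z\partial K=\int W'(t)f(re^t)\,dt,\qquad
z^2\partial^2K=\int\bigl[W'(t)+\tfrac12W''(t)\bigr]f(re^t)\,dt .
\label{eq:derivatives}
\end{equation}

Let $\nu$ be either weight, $W'$ or $W'+\frac12W''$. It is supported on the two ramps. Its integral over the lower ramp is one, since $W$ rises by one and $W'$ vanishes at both ends. On each ramp $\int|W'|=1$ and $\int|W''|=\pi/(\tau\ell)$, so $\int|\nu|\le M/2$ there. Compare $f$ with one on the lower ramp and with zero on the upper ramp. For $rk_+\ge1$, the inequalities \eqref{eq:profile} give
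\begin{equation}
\Bigl|\int\nu(t)f(re^t)\,dt-1\Bigr|
\le\frac M2\Bigl[\frac{(rk_-)^2}{4}+\frac{C_J}{\sqrt{rk_+}}\Bigr]=r^2\varepsilon(r).
\end{equation}
As $\varepsilon$ is decreasing, both bounds in \eqref{eq:kernel-bound} follow. They show that $dK/ds=2z\partial K\to-2$ uniformly for bounded $s$. Integrating from $s=0$ gives the logarithm and completes (i).

\subsection{Neural and Fock correlations}

All the correlations in (ii) are derivatives at the origin of the entire function
\begin{equation}
\mathcal G_N(\xi,\zeta)=\E\Bigl[e^{\sum_i\xi_iJ_N(z_i)+\zeta c_N}\prod_l\mathcal V_{a_l,N}(w_l)\Bigr].
\end{equation}
The operator $\partial_{\xi_i}$ inserts $J_N(z_i)$, and $\frac12(\partial_{\xi_i}^2-\partial_\zeta)$ inserts $T_N(z_i)$. By Cauchy's formula, it suffices to show that $\mathcal G_N(\xi,\zeta)\to\mathcal G(\xi)$ uniformly for bounded complex sources.

Let $X=\sum_i\xi_iJ_1(z_i)+i\sum_la_l\phi_1(w_l)$ be the linear source term at width one. Independence of the features gives
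\begin{equation}
\mathcal G_N=e^{\frac12(K(0)-K(1))\sum_la_l^2}\,
\bigl(\E\,e^{X/\sqrt N+\zeta c_1/N}\bigr)^N .
\end{equation}
The shift $\gamma_1\mapsto\gamma_1+\pi$ reverses the sign of $X$ and fixes $c_1$. Isotropy gives $\E[J_1(z)^2]=\E c_1=0$. We may assume $\UV\ge1$, so that $X^2/N$ and $\zeta c_1/N$ are both $O(y)$ in every realization, with $y=\ell_W\UV^2/N$. The implied constants depend only on the charges and on the bounded set of sources. For small $y$,
\begin{equation}
\begin{aligned}
\E\,e^{X/\sqrt N+\zeta c_1/N}
&=\E\bigl[\cosh(X/\sqrt N)\,e^{\zeta c_1/N}\bigr]\\
&=1+\frac{\E X^2}{2N}+O(y^2)=\exp\Bigl[\frac{\E X^2}{2N}+O(y^2)\Bigr].
\end{aligned}
\end{equation}
Since $Ny^2=\beta$, this applies whenever $\beta$ is small. Take the $N$th power and expand $\E X^2$ using \eqref{eq:contractions}. The terms containing $K(0)$ cancel, and neutrality gives $\frac12\sum_la_l^2=-\sum_{l<l'}a_la_{l'}$. We obtain
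\begin{equation}
\begin{aligned}
\mathcal G_N=\exp\Bigl[&\sum_{i<j}\xi_i\xi_j\,\partial^2K(z_i-z_j)
-\sum_{i,l}\xi_ia_l\,\partial K(z_i-w_l)\\
&-\sum_{l<l'}a_la_{l'}\bigl(K(w_l-w_{l'})-K(1)\bigr)+O(\beta)\Bigr].
\end{aligned}
\label{eq:master}
\end{equation}
Part (i) now gives $\mathcal G_N\to\mathcal G$ in both the ordered and the simultaneous limit.

On the Fock side, $\widehat J(z)$ and $\widehat T(z)$ are the coefficients of $\xi$ and $\xi^2$ in the formal series ${:}e^{\xi\widehat J(z)}{:}$. By Taylor's formula, this operator first shifts every $x_n$ by $\xi nz^{-n-1}$ and then multiplies by $\exp[\xi a/z+\xi\sum_{n>0}x_nz^{n-1}]$. Apply a product of such operators to $1$ and set $x=0$. Each exponential has been shifted by the operators to its left, so
\begin{equation}
\langle a|\prod_i{:}e^{\xi_i\widehat J(z_i)}{:}\,|a\rangle
=\exp\Bigl[\sum_{i<j}\xi_i\xi_j\sum_{n>0}nz_i^{-n-1}z_j^{n-1}+\sum_i\frac{\xi_ia}{z_i}\Bigr].
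\label{eq:fock-G}
\end{equation}
For radially ordered points the inner series converges absolutely:
\begin{equation}
\sum_{n>0}nz^{-n-1}w^{n-1}=\frac1{(z-w)^2},\qquad|z|>|w|.
\label{eq:geometric}
\end{equation}
At $a=0$, equation \eqref{eq:fock-G} is therefore \eqref{eq:G} without vertices. For general $a$ it is the limit of $|w|^{2a^2}\mathcal G$ with charge $a$ at $0$ and charge $-a$ at $w\to\infty$. This proves (ii).

The Ward identities are the case of one insertion. The coefficient of $\xi$ in $\mathcal G(\xi)/\mathcal G(0)$ is $\sum_la_l/(z-w_l)$, and by partial fractions the coefficient of $\xi^2$ is
\begin{equation}
\frac12\Bigl(\sum_l\frac{a_l}{z-w_l}\Bigr)^2
=\sum_l\Bigl[\frac{a_l^2/2}{(z-w_l)^2}+\frac1{z-w_l}\sum_{l'\ne l}\frac{a_la_{l'}}{w_l-w_{l'}}\Bigr].
\end{equation}
The inner sum equals $\partial_{w_l}\log\mathcal G(0)$, as required for a primary of weight $a_l^2/2$.

\subsection{Convergence of the pairing}

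Inserting \eqref{eq:geometric} in \eqref{eq:pairing} gives $I_{mn}=\max(m,0)\,\delta_{m+n,0}$, so $\Omega[(z-w)^{-2}]=\Ocan$. For a general kernel, $|I_{mn}|\le R_0^2\rho^{(m-n)/2}\sup|Q|$, where the supremum is over the two circles. Hence
\begin{equation}
\|\Omega[Q]\|_F\le C_{L,R}\sup|Q|.
\end{equation}
For $Q=\partial^2K(z-w)-(z-w)^{-2}$, part (i) gives $\|\E\Omega_N-\Ocan\|_F\le B$. For $Q=Q_1$, equation \eqref{eq:empirical} gives $V\le\E\|\Omega_1\|_F^2\le\frac14C_{L,R}^2\ell_W^2\UV^4$. Finally, $\Omega_N$ is the mean of $N$ independent copies of $\Omega_1$, so $\E\|\Omega_N-\E\Omega_N\|_F^2=V/N$. Chebyshev's inequality proves (iii).

\subsection{Virasoro relations and mode truncation}

Normal ordering changes each quadratic term by a scalar, so the Leibniz rule gives $[\hL_m,\alpha_n]=-n\alpha_{m+n}$. Put $Z=[\hL_m,\hL_n]-(m-n)\hL_{m+n}$. By the Jacobi identity,
\begin{equation}
[Z,\alpha_p]=\bigl[p(n+p)-p(m+p)+p(m-n)\bigr]\alpha_{m+n+p}=0 .
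\end{equation}
An operator commuting with every $x_p$ is multiplication by a polynomial. If it also commutes with every derivative, that polynomial is constant. Thus $Z$ is a scalar. It lowers the level by $m+n$, so it vanishes unless $n=-m$. By antisymmetry we may then take $m>0$.

We evaluate $Z$ on the ground state. From the definition, $\hL_m1=0$ and $\hL_01=a^2/2$, which is the highest-weight property. Also
\begin{equation}
\hL_{-m}1=ax_m+\frac12\sum_{p=1}^{m-1}x_px_{m-p},\qquad
\hL_mx_m=ma,\qquad \hL_m(x_px_{m-p})=p(m-p),
\end{equation}
where the last two identities follow from $[\hL_m,x_p]=p\alpha_{m-p}$. Therefore
\begin{equation}
Z=ma^2+\frac12\sum_{p=1}^{m-1}p(m-p)-ma^2=\frac{m^3-m}{12}.
\end{equation}

Now let $v$ have level at most $q$, with $q+m_-\le L$. Both $v$ and its image under any term of $\hL_m$ have level at most $L$, so neither involves a variable $x_p$ with $p>L$. Every term omitted from $\hL_m^{(L)}$ differentiates or multiplies by such a variable, and hence vanishes on $v$. If $q+m_-+n_-\le L$, this applies to every factor in \eqref{eq:virasoro}. This proves (iv).

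\section{Readouts at finite width}
\label{sec:readout}

The mixed block of $\Ocan$ is $D=\operatorname{diag}(1,\ldots,L)$. Passing from $\Omega_N$ to $\Omega_N^{\rm F}$ discards the diagonal blocks and the anti-Hermitian part of the mixed block. These are orthogonal to $\Omega_N^{\rm F}-\Ocan$ in the real Frobenius inner product, so
\begin{equation}
\sqrt2\,\|H-D\|_F=\|\Omega_N^{\rm F}-\Ocan\|_F\le\|\Omega_N-\Ocan\|_F .
\end{equation}
Set $h=D^{-1/2}HD^{-1/2}$ and $\eta=\|h-I\|_{\rm op}$. Since $D\ge I$, we have $\eta\le\|\Omega_N-\Ocan\|_F/\sqrt2$. The matrix $H$ is positive when $\eta<1$. Taking $u=\sqrt2-B$ in \eqref{eq:pairing-bound} gives \eqref{eq:positivity}.

For $H>0$ and $1\le m\le L$, define
\begin{equation}
S=D^{1/2}h^{1/2}D^{-1/2},\qquad b_m=\sum_{n=1}^LS_{mn}\alpha_n,\qquad b_{-m}=b_m^\dagger .
\end{equation}
Modes of equal sign commute, and $[b_m,b_{-n}]=(SDS^\dagger)_{mn}=H_{mn}$, as required. Positivity is also necessary for a readout of this form, because $SDS^\dagger>0$ for every invertible $S$. The spectrum of $h$ lies in $[1-\eta,1+\eta]$, so for $\eta<1$,
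\begin{equation}
\|D^{-1/2}S^{\pm1}D^{1/2}-I\|_{\rm op}=\|h^{\pm1/2}-I\|_{\rm op}
\le\bigl|(1-\eta)^{\pm1/2}-1\bigr| .
\end{equation}
Thus $S\to I$ in probability in the limits of (iii). A fixed polynomial in the $b_m$, applied to a fixed vector, is a polynomial in the entries of $S$ and $\bar S$ with fixed vector coefficients. It converges to its value at $S=I$. This proves (v) and completes the theorem.

One can also test \eqref{eq:virasoro} before projecting, as in~\cite{Robinson}. Take abstract modes indexed by $|p|\le L$, with any antisymmetric scalar commutator matrix $\Omega=\Ocan+E$, where $\Ocan$ is extended by zero to the zero mode. Form their truncated Sugawara generators. Let $\mathcal R_{mn}(\Omega)$ be the coefficient vector, in a fixed basis of ordered monomials, of the difference between the two sides of \eqref{eq:virasoro}. Every word in this difference has at most four letters. Each commutator used in sorting it removes two letters and supplies one factor of $\Omega$. Hence $\mathcal R_{mn}$ is a polynomial of degree at most two, and
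\begin{equation}
\|\mathcal R_{mn}(\Ocan+E)-\mathcal R_{mn}(\Ocan)\|\le A_{mnL}\bigl(\|E\|_F+\|E\|_F^2\bigr)
\end{equation}
for a constant $A_{mnL}$. Part (iii) therefore controls the unprojected residual as well.

\section{Discussion and outlook}

The analytic content of the construction lies in two formulas. Equation~\eqref{eq:derivatives} expresses the kernels through the edges of the window: the infrared edge supplies the coefficient of the pole, and the ultraviolet edge contributes only an error. It also shows why the taper matters. The current kernel involves $W''$, which is not a finite measure for a sharp cutoff. Equation~\eqref{eq:master} then confines all dependence on the width to one error of order $\beta$.

The condition \eqref{eq:beta} comes from bounding each feature by its supremum, and we do not claim that it is optimal. As in~\cite{Robinson}, the insertion points, contours and mode window stay fixed in the limits, and the operators act on Fock space while the neural fields commute. Colliding insertions and growing mode windows would require further estimates.

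\appendix
\section{Single-scale estimates and other activations}
\label{app:profile}

We first prove the decay bound in \eqref{eq:profile}. Write $f(r)=\frac2\pi\int_0^{\pi/2}\cos(r\cos\theta)\,d\theta$ and, for $r\ge1$, split the integral at $\theta_0=r^{-1/2}$. The first piece has modulus at most $\theta_0$. On the second, write the integrand as $1/\sin\theta$ times $\sin\theta\cos(r\cos\theta)$. The first factor is positive and decreasing. The substitution $u=r\cos\theta$ bounds the integral of the second factor over any interval by $2/r$. The second mean value theorem and $\sin\theta_0\ge2\theta_0/\pi$ give
\begin{equation}
|f(r)|\le\frac2\pi\Bigl[\theta_0+\frac{2}{r\sin\theta_0}\Bigr]
\le\Bigl(\frac2\pi+2\Bigr)r^{-1/2}<3r^{-1/2}.
\label{eq:decay}
\end{equation}

The theorem remains true when the cosine in \eqref{eq:field} is replaced by a real $C^1$ function $g$ with
\begin{equation}
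g(u+\pi)=-g(u),\qquad \E_\gamma\,g(\gamma)^2=\tfrac12 ,
\end{equation}
provided $\varepsilon$ and the upper bound on $V$ are multiplied by constants depending on $g$.

To see this, let $\chi(u)=2\,\E_\gamma[g(\gamma)g(\gamma+u)]$. This function is even, of class $C^2$, and bounded in modulus by one. Equation~\eqref{eq:convolution} holds with $f(r)=\frac2\pi\int_0^{\pi/2}\chi(r\cos\theta)\,d\theta$. We have
\begin{equation}
1-\chi(u)=\E_\gamma\bigl[(g(\gamma+u)-g(\gamma))^2\bigr]\le\|g'\|_\infty^2u^2,
\end{equation}
which gives the first inequality in \eqref{eq:profile} up to a constant. Since $\chi(u+\pi)=-\chi(u)$, the integral of $\chi$ over any interval has modulus at most $2\pi$. The argument for \eqref{eq:decay} then gives the second inequality up to a constant.

As $g'$ has mean zero, the phase-averaged current kernel is
\begin{equation}
Q_N(z,w)=-\frac{\ell_W}{N}\sum_{j=1}^N\bar k_j^{\,2}\,
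\E_\gamma\bigl[g'(k_j\cdot z+\gamma)\,g'(k_j\cdot w+\gamma)\bigr].
\end{equation}
It is a mean of independent symmetric kernels bounded by $\|g'\|_\infty^2\ell_W\UV^2$. Its diagonal value is independent of $z$ and has mean zero. For $\UV\ge1$, both $\phi_1$ and $J_1$ are $O(\sqrt{\ell_W}\,\UV)$, and they change sign under $\gamma_1\mapsto\gamma_1+\pi$. These are all the properties of the activation used in sections~\ref{sec:proof} and~\ref{sec:readout}.

\end{document}
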